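# The Smoothed Complexity of Frank–Wolfe on Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent in the smoothed complexity of Frank–Wolfe (FW) with exact line search or short steps, when the objective and the constraint set are strongly convex and of class $C^3$. Suppose each step size is multiplied by an independent Gaussian factor with mean one and arbitrarily small variance $\sigma^2>0$. Then the expected number of iterations needed for accuracy $\varepsilon$ is at most $\varepsilon^{-1/4-o(1)}$, in every dimension and from every starting point. The unperturbed worst case is $\Theta(\varepsilon^{-1/2})$. The exponent $1/4$ is sharp on every instance whose unconstrained optimizer lies on the boundary. We also construct a quadratic over an ellipsoid in $\mathbb R^3$ on which short steps need $\Omega(\varepsilon^{-1/2})$ iterations from an open set of starting points. Thus random initialization cannot replace the perturbation of the steps, and the constant in our bound can be exponential in $1/\sigma^2$.

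## 1 Introduction

The FW algorithm (Frank & Wolfe, 1956; Levitin & Polyak, 1966) solves
$$\min_{x\in\mathcal X}f(x)\tag{$\mathcal P$}$$
using one linear minimization over $\mathcal X\subset\mathbb R^d$ per iteration. Let $f$ be smooth, and let $f$ and $\mathcal X$ be strongly convex. Convergence is then linear when the unconstrained optimizer lies in the interior of $\mathcal X$ or outside $\mathcal X$, but the rates degenerate as it approaches the boundary. Garber & Hazan (2015) proved the bound $\mathcal O(\varepsilon^{-1/2})$ for every position of the optimizer.

Halbey et al. (2026) showed that this bound is tight for exact line search and short steps, already for projecting a boundary point onto a disk. Their slow trajectories need a very precise initialization. In their experiments, other trajectories alternate between plateaus and sudden *jumps* and need about $\varepsilon^{-1/4}$ iterations. They ask for a smoothed analysis under perturbations of the step size and the initialization.

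The disk does not suggest the general answer. A jump occurs when the gradient aligns almost exactly with the normal at the optimizer. In the plane this is one condition, while in $\mathbb R^d$ it is $d-1$ conditions, and the step size is a single number. Counting dimensions predicts no improvement of the exponent for $d\ge3$. We show that this prediction is wrong: the iterates reach a neighborhood of a principal curvature direction at subpolynomial cost, and there only one condition remains.

**Contributions**

1. We prove that perturbed FW needs at most $\varepsilon^{-1/4-o(1)}$ iterations in expectation, on every $C^3$ instance in every dimension. The bound stays uniform as the optimizer is moved across the boundary (Theorem 7).
2. We prove a lower bound of $\Omega(\varepsilon^{-1/4})$ on every such instance with unconstrained optimizer on the boundary. Almost surely, a run either converges linearly or has error $t^{-4+o(1)}$ (Theorem 8).
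3. We construct an attracting slow trajectory for short steps on an ellipsoid. It survives small perturbations of the initialization and small bounded perturbations of the steps (Theorem 9).

**Related Works.** Besides Halbey et al. (2026), the closest work is Pokutta (2026a). It shows that the slow trajectories on the disk amplify initialization errors, and that the starting points obeying a particular slow envelope form a null set. This does not give a faster rate for the other points.

Pokutta (2026b), and Grimmer & Liu (2026) for perfectly conditioned objectives, attain $\mathcal O(\varepsilon^{-1/4})$ with accelerated methods that query directions other than the gradient. Their bounds are dimension-free and do not need a smooth set, and their matching lower bounds use nonsmooth sets of growing dimension. We obtain the same exponent for the ordinary FW update, with constants that depend on the instance. The term smoothed analysis is due to Spielman & Teng (2004), who perturb the input. Here the instance is fixed.

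| Work | Method | Iterations |
|---|---|---|
| Garber & Hazan (2015) | FW | $\mathcal O(\varepsilon^{-1/2})$ |
| Halbey et al. (2026) | FW, tuned start | $\Omega(\varepsilon^{-1/2})$ |
| Pokutta (2026b) | accelerated dual projections | $\mathcal O(\varepsilon^{-1/4})$ |
| **Theorems 7 and 8** | FW, perturbed steps | $\varepsilon^{-1/4-o(1)}$, sharp exponent |
| **Theorem 9** | short-step FW, open set of starts | $\Omega(\varepsilon^{-1/2})$ |

Several ideas have precedents in unconstrained optimization. Akaike (1959) showed that steepest descent collapses onto two eigenvectors. Pronzato et al. (2000) study algorithms through renormalized dynamics, and Raydan & Svaiter (2002) proposed randomly relaxed line search. Our identity (5) is a form of the equalization property of arcsine step sizes (Kalousek, 2017; Altschuler & Parrilo, 2024). We also use maps preserving the Cauchy law (Letac, 1977) and a change of measure in the style of Donsker & Varadhan (1975).

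**Preliminaries.** Throughout, $d\ge2$ and $f:\mathbb R^d\to\mathbb R$ is $C^3$, strongly convex and $L$-smooth. The set $\mathcal X$ is a convex body with $C^3$ boundary. It is strongly convex: for some $\alpha>0$, $\langle n,v-x\rangle\ge\|v-x\|^2/(2\alpha)$ whenever $x\in\mathcal X$ and $n$ is the unit outer normal at $v\in\partial\mathcal X$.

We write $\Delta=f(x)-\min_{\mathcal X}f$ and $T_\varepsilon=\min\{t:\Delta_t\le\varepsilon\}$, with $\varepsilon\le1/2$. A prime denotes a value at the next iterate. Positive constants $c,C$, and those implicit in $\mathcal O$ and $\asymp$, may depend on the instance, the noise law and parameters fixed in a statement. Proofs are deferred to the appendix.

## 2 Problem Setup

At a non-optimal $x\in\mathcal X$, let
$$g=-\nabla f(x),\qquad v=\arg\max_{v\in\mathcal X}\langle g,v\rangle,\qquad w=v-x,\qquad \Gamma=\langle g,w\rangle .$$
The nominal step $\bar\gamma$ is either the short step $\min\{1,\Gamma/(L\|w\|^2)\}$ or the minimizer of $f(x+\gamma w)$ over $[0,1]$. *Perturbed FW* is
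$$x_{t+1}=x_t+\gamma_tw_t,\qquad 
\gamma_t=\begin{cases}\omega_t\bar\gamma_t&\text{if this step lies in $[0,1]$ and does not increase $f$,}\\0&\text{otherwise.}\end{cases}\tag{1}$$
In the first case the step is *accepted*. Rejected steps count as iterations.

The multipliers $\omega_t$ are i.i.d. with a bounded density that is continuous and positive on $(0,1)$. The main example is $\mathcal N(1,\sigma^2)$. Another is the uniform law on $(0,1)$, for which every step is accepted. Put $c_\omega=\mathbb P(1/2\le\omega\le1)$. A multiplier in $[1/2,1]$ gives
$$\Delta'\le(1-cR)\Delta,\qquad\text{where }R=\bar\gamma\,\Gamma/\Delta .$$

Call the instance *critical* if the unconstrained minimizer $p$ of $f$ lies on $\partial\mathcal X$. In that case choose affine coordinates in which $p=0$, $\nabla^2f(0)=I$, and the outer normal at $p$ is $e_d$. The algorithm keeps its form, except that $L\|w\|^2$ becomes a quadratic form whose matrix is $\succeq I$. Let $B\succeq I$ be the block of this matrix on the first $d-1$ coordinates.

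We treat simultaneously all objectives
$$f_\lambda(x)=f(x)-\lambda\langle e_d,x\rangle,\qquad|\lambda|\le\lambda_0,$$
whose unconstrained minimizers cross $\partial\mathcal X$ at $\lambda=0$. The quantities above then refer to $f_\lambda$, and no constant depends on $\lambda$.

Write $x=(\xi,-h)$ and $g=(g_\parallel,G)$ with $\xi,g_\parallel\in\mathbb R^{d-1}$. If $G,h>0$, define
$$\psi=g_\parallel/G,\qquad s=G+h,\qquad y=\psi/\sqrt{2h}.$$
We call $x$ *$\rho$-local* if $G,h>0$ and $s+\|\psi\|\le\rho$. Only such points can be slow.

**Lemma 1 (Localization).** *On a non-critical instance, $R\ge c$ at every non-optimal point. On a critical instance, $\lambda_0>0$ can be chosen so that, for each $\rho>0$, $R\ge c(\rho)$ at every non-optimal point that is not $\rho$-local.*

We fix a sufficiently small $\rho$ and simply say *local*. Local points with very small $y$ are also fast.

**Lemma 2 (Jumps).** *For each $M>0$, $R\ge c(M)$ at every local point with $\|y\|\le M\sqrt s$.*

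Between jumps, $y$ follows an almost autonomous recursion. Let $S(\psi)=\max_{v\in\mathcal X}\langle(\psi,1),v\rangle$ and $K=\nabla^2S(0)\succ0$. The eigenvalues of $K$ are the principal radii of curvature at $p$. Put
$$\bar\eta(y)=\frac{1+\langle Ky,y\rangle}{2\langle BKy,Ky\rangle},\qquad 
\eta_{\max}(y)=\frac{1+\langle Ky,y\rangle}{\|Ky\|^2},\tag{2}$$
where $B$ is replaced by $I$ for exact line search.

**Proposition 3 (Rescaled dynamics).** *Fix $0<a<A$. Let $x$ be local, with $a\le\|y\|\le A$ and $s$ sufficiently small. Then $\bar\gamma/G=\bar\eta(y)+\mathcal O(\sqrt s)$, and the accepted values of $\eta=\gamma/G$ form an interval $[0,\eta_{\max}(y)+\mathcal O(\sqrt s)]$. An accepted step gives*
$$y'=(I-\eta K)y+\mathcal O(\sqrt s),\qquad h'=h(1+\mathcal O(s)),\qquad G'=G(1+\mathcal O(s)).\tag{3}$$

Dropping the errors defines the *limit chain*: $y'=(I-\eta K)y$, where $\eta=\omega\bar\eta(y)$ if this lies in $[0,\eta_{\max}(y)]$, and $\eta=0$ otherwise.

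## 3 Finding Fast Trajectories

By Lemma 2, it suffices to bring $y$ into a ball of radius $\mathcal O(\sqrt s)$. This ball has volume of order $s^{(d-1)/2}$. We show that it is nevertheless reached with probability at least $s^{1/2+o(1)}$ within logarithmically many steps.

### 3.1 Dynamics on an Eigenline

Let $e$ be a unit eigenvector of $K$ with eigenvalue $k$. The limit chain preserves the line $\mathbb Re$. With $y=ze/\sqrt k$ and $b=1/\langle Be,e\rangle\le1$, it reads
$$z'=(1-\tau)z=(1-\nu)z-\nu/z,\qquad\tau=\eta k=\nu(1+z^{-2}),\tag{4}$$
where $\nu=b\omega/2$ if this lies in $[0,1]$, and $\nu=0$ otherwise. Unperturbed exact line search has $\nu=1/2$. Its repelling cycle $z=\pm1/\sqrt3$ corresponds to the slow trajectory of Halbey et al. (2026).

The standard Cauchy law is stationary for (4). A small component of $y$ along an eigenvector with eigenvalue $\kappa k$ is multiplied by $1-\kappa\tau$ in each step. In stationarity,
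$$\mathbb E\log|1-\kappa\tau|=0\quad(0<\kappa<1),\qquad \mathbb E\log|1-\kappa\tau|\ge0\quad(\kappa>1).\tag{5}$$
So the components with smaller eigenvalue are exactly neutral. Biasing the noise by an amount $\theta$ can make all of them contract at a rate of order $\theta$, at an entropy cost of only order $\theta^2$ per step. The same bias expands all components with larger eigenvalue.

**Lemma 4 (Cheap contraction).** *Fix a finite set $\Lambda\subset(0,\infty)\setminus\{1\}$, a nonempty open set $I_1\subset\mathbb R$, a starting point $z_0\ne0$ for (4), and $\iota>0$. There are $N$ and $D\ge1$ such that, with probability greater than $e^{-\iota D}$, we have $z_N\in I_1$ and, for all $\kappa\in\Lambda$,*
$$\prod_{t<N}|1-\kappa\tau_t|<e^{-D}\ \text{ if }\kappa<1,\qquad\prod_{t<N}|1-\kappa\tau_t|>e^{D}\ \text{ if }\kappa>1.$$

### 3.2 Collapse onto an Eigenspace

We first bring an arbitrary point into the range of one of the preceding results.

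**Lemma 5 (Entry).** *There are $0<a<A$ with the following property. From any point, with probability at least $c$, perturbed FW reaches within $C\log(1/\varepsilon)$ steps a point that has $\Delta\le\varepsilon$, or is not local, or is local with $\|y\|\in[0,\sqrt s]\cup[a,A]$.*

From the annulus, a bounded number of steps leads close to an eigenspace with positive probability. We then apply Lemma 4 repeatedly. Either all other components fall to the error level in (3), or a component with larger eigenvalue becomes macroscopic. In the second case we restart at a higher eigenvalue, which can happen at most $d-2$ times.

**Proposition 6 (Jump probability).** *Fix $0<a<A$ and $\iota>0$. Start at a local point with $a\le\|y\|\le A$ and $s$ sufficiently small. With probability at least $c\,s^{1/2+\iota}$, some iterate $x_t$ with $t\le C\log(1/s)$ is local and has $\|y_t\|\le C\sqrt{s_t}$.*

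## 4 Upper and Lower Bounds

At a local point with $\Delta>\varepsilon$ we have $s\ge c\sqrt\varepsilon$. Logarithmically many jumps suffice, which gives the main result.

**Theorem 7 (Upper bound).** *For every instance and every $\iota>0$, perturbed FW with exact line search or short steps satisfies*
$$\sup_{x_0\in\mathcal X}\mathbb E\,T_\varepsilon\le C\varepsilon^{-1/4-\iota}.$$
*On a critical instance, one constant $C$ serves all $f_\lambda$ with $|\lambda|\le\lambda_0$. From every starting point, $\Delta_t\le t^{-4+o(1)}$ almost surely.*

A lower bound cannot hold from every point. For the projection problem on the ball, a start on the axis through $p$ converges linearly. Such behavior is confined to the thin cusp
$$\mathcal Z=\{p\}\cup\{x\text{ local}:\|\psi\|<h\sqrt s\}.$$

**Theorem 8 (Lower bound).** *Consider perturbed FW, with either step rule, on any critical instance.*

1. *From each point of a nonempty open subset of $\mathcal X$, $\mathbb P(T_\varepsilon>c\varepsilon^{-1/4})\ge1/2$ for all small $\varepsilon$.*
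2. *From every starting point, almost surely, either $\Delta_t$ decays at least geometrically or $\log\Delta_t/\log t\to-4$. If $x_0\notin\mathcal Z$, the first alternative has probability at most $C\Delta_0^{1/5}$.*

The proof of Theorem 7 uses occasional multipliers far from $1$. For short steps, this is unavoidable.

**Theorem 9 (A stable slow trajectory).** *There are $\beta,\delta\in(0,1)$ and $\varsigma>0$ with the following property. Let*
$$f(x)=\tfrac12(\beta x_1^2+x_2^2+x_3^2),\qquad\mathcal X=\{\beta x_1^2/\delta^2+x_2^2+(x_3+1)^2\le1\},\qquad L=1.$$
*From a nonempty open set of starting points, the update (1) with short steps and arbitrary multipliers $\omega_t\in[1-\varsigma,1+\varsigma]$ satisfies $\Delta_t\ge c/(t+1)^2$ for all $t$.*

Taking $\omega_t\equiv1$ shows that random initialization does not give a faster rate. With $\mathcal N(1,\sigma^2)$ noise, the first $\lfloor e^{\varsigma^2/(2\sigma^2)}/4\rfloor$ multipliers all lie in $[1-\varsigma,1+\varsigma]$ with probability at least $1/2$. On this instance, for fixed $\iota<1/4$, the constant in Theorem 7 is therefore at least $e^{c/\sigma^2}$ as $\sigma\to0$.

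## 5 Conclusion and Future Work

On $C^3$ strongly convex instances, the smoothed iteration exponent of FW is $1/4$ in every dimension. The dimension drops out because of the neutrality identity (5).

**Future work.** Our constants come from compactness, and we do not know whether they can be made independent of the dimension. We also leave open whether the factor $\varepsilon^{-o(1)}$ is polylogarithmic, and whether Theorem 9 has an analogue for exact line search.

## Appendix A. Problem Setup

Smoothness and strong convexity of $f$ give, for both step rules and every accepted $\gamma$,
$$\Delta\le\min\{\Gamma,C\|g\|^2\},\qquad\bar\gamma\asymp\min\{1,\Gamma/\|w\|^2\},\qquad\gamma\le C\bar\gamma,\qquad\gamma\|w\|\le C\|g\|.\tag{6}$$
The nominal step decreases $f$ by at least $c\bar\gamma\Gamma$. By convexity, the accepted steps form an interval containing $[0,\bar\gamma]$, and a multiplier in $[1/2,1]$ retains at least half of that decrease.

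**Proof of Lemma 1.** The unconstrained minimizer of $f_\lambda$ is $\lambda e_d+\mathcal O(\lambda^2)$. Choose $\lambda_0$ so that it is not on $\partial\mathcal X$ for $0<|\lambda|\le\lambda_0$.

Take a sequence of pairs $(\lambda,x)$ with $R\to0$. Since $\Gamma\ge\Delta$, we have $\bar\gamma\to0$. Strong convexity of $\mathcal X$ gives $\Gamma\ge c\|g\|\|w\|^2$, so $g\to0$ by (6). Since $w$ is bounded, (6) also gives $R\ge c\Gamma^2/\|g\|^2\ge c\|w\|^4$, so $w\to0$. Every limit point of $x$ is therefore an unconstrained minimizer on $\partial\mathcal X$. For a fixed non-critical objective this is impossible.

In the critical case it forces $\lambda\to0$ and $x,v\to p$. The normal $g/\|g\|$ at $v$ then tends to $e_d$. Hence eventually $G>0$, and $s+\|\psi\|\to0$. Finally, $h=0$ would mean $x=p$ and $g=Ge_d$, making $x$ optimal. So the sequence is eventually $\rho$-local. ∎

**Local estimates.** The Gauss map of $\partial\mathcal X$ is a local $C^2$ diffeomorphism. Thus $S$ is $C^3$ near $0$, and $v=(\nabla S(\psi),\,S(\psi)-\langle\psi,\nabla S(\psi)\rangle)$.

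Let $x$ be local and put $\epsilon=s+\|\psi\|$. From $\|x\|^2\le Ch$ and $G\psi=-\xi+\mathcal O(\|x\|^2)$ we obtain
$$\|\xi\|\le C(G\|\psi\|+h^2),\qquad\|x\|\le Cs,\qquad G\|y\|\le C.\tag{7}$$
Since $\Gamma=G(S(\psi)+h-\langle\psi,\xi\rangle)$, Taylor expansion gives
$$w_\parallel=K\psi+\mathcal O(\epsilon\|\psi\|+h^2),\quad w_d=h+\mathcal O(\|\psi\|^2),\quad\Gamma=Gh(1+\langle Ky,y\rangle)(1+\mathcal O(\epsilon)).\tag{8}$$
Consequently,
$$\|w\|\asymp h+\|\psi\|,\qquad\bar\gamma\asymp\min\Big\{1,\frac{G(h+\|\psi\|^2)}{h^2+\|\psi\|^2}\Big\}.\tag{9}$$
By (6) and (7), the Hessian equals $I+\mathcal O(s)$ along the accepted segment. On that segment,
$$\frac{dg'}{d\gamma}=-w+\mathcal O(s\|w\|),\qquad(1-\gamma)h\le h'\le h+C\gamma\|\psi\|^2.\tag{10}$$

**Proof of Lemma 2.** Here $h^2+\|\psi\|^2\le(1+2M^2)hs$, so $\bar\gamma\ge cG/s$. If $G\ge h$, then $R\ge\bar\gamma\ge c$. Otherwise $\bar\gamma\Gamma\ge cG^2h/s\ge cG^2\ge c\Delta$. ∎

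**Proof of Proposition 3.** At first assume only that $\|y\|\ge a$ and that $\epsilon$ is small. Then $h\le C\|\psi\|^2$, so $w=(K\psi,0)+\mathcal O(\epsilon\|\psi\|)$. Also $\Gamma/\|w\|^2=\mathcal O(G)$, so the constraint $\gamma\le1$ is inactive.

Along the accepted segment, $\gamma\mapsto f_\lambda(x+\gamma w)$ has initial slope $-\Gamma$ and second derivative $\|w\|^2(1+\mathcal O(s))$. By (8), the nominal step is $G\bar\eta(y)(1+\mathcal O(\epsilon))$, and the largest accepted step is $G\eta_{\max}(y)(1+\mathcal O(\epsilon))$. In particular $\eta$ is bounded. Integrating (10) gives
$$\psi'=(I-\eta K)\psi+\mathcal O(\eta\epsilon\|\psi\|),\qquad G'=G\big(1+\mathcal O(\epsilon\|\psi\|)\big).\tag{11}$$
If also $\|y\|\le A$, then $\|\psi\|=\mathcal O(\sqrt h)$ and $\epsilon=\mathcal O(\sqrt s)$. Now (3) follows from (10) and (11). ∎

**Lemma 10 (Anti-concentration).** *If $x$ is local and $\|\psi\|\ge h\sqrt s$, then for all $\varrho>0$,*
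$$\mathbb P(\text{accepted},\ \|g'_\parallel\|\le\varrho)\le C\varrho/(\bar\gamma\|\psi\|).$$

*Proof.* We have $h^2\le hs\le\sqrt s\|\psi\|$. Hence $\|w_\parallel\|\asymp\|\psi\|$ and $s\|w\|\le C\sqrt s\|\psi\|$. By (10), the component of $g'_\parallel$ along $-w_\parallel$ increases with $\gamma$ at rate at least $c\|\psi\|$. The event therefore confines $\omega$ to an interval of length $C\varrho/(\bar\gamma\|\psi\|)$. ∎

## Appendix B. Finding Fast Trajectories

### B.1 Proof of Lemma 4

*Stationary law and drift.* Let $\pi$ be the standard Cauchy law. For $\nu\in[0,1]$, the map $z\mapsto z'$ in (4) preserves the upper half-plane and fixes $i$. For $t>0$, the function $e^{itz'}$ is bounded and holomorphic there, so Poisson's formula gives $\int e^{itz'}d\pi(z)=e^{-t}$. Hence $\pi$ is stationary.

Poisson's formula also gives $\int\log|z-\zeta|\,d\pi(z)\ge\log|i-\zeta|$, with equality if $\operatorname{Im}\zeta\le0$. Now
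$$1-\kappa\tau=\frac{(1-\kappa\nu)z^2-\kappa\nu}{z^2}.$$
The numerator and denominator both equal $-1$ at $i$, and all their zeros are real when $\kappa\le1$. This proves (5) for each fixed $\nu$. The positive part of $\log|1-\kappa\tau|$ has an integrable bound independent of $\nu$, so we may average over $\nu$.

*Change of measure.* Let $M$ be the stationary law of $(z,z')$. It has a continuous positive density on the open set
$$O=\{(z,(1-\nu)z-\nu/z):z\ne0,\ 0<\nu<b/2\}.$$
Choose $\tau_*\in(0,b)$ with $\kappa\tau_*<1$ for all $\kappa\in\Lambda$. Let $\chi\ge0$ be a nonzero smooth function supported in a small neighborhood of $(1,1-\tau_*)\in O$. For small $\theta>0$, define
$$M_\theta=M+\theta\,\partial_z\partial_{z'}\chi\,dz\,dz'=(1+\theta\phi)M .$$
Here $\phi$ is bounded, and both marginals of $M_\theta$ are still $\pi$. So $M_\theta$ defines a stationary Markov chain.

This chain is ergodic. Indeed, the indicator of an invariant set agrees at $z$ and $z'$ for almost all $(z,z')\in O$. It is therefore locally constant almost everywhere on $\mathbb R\setminus\{0\}$. Since $O$ contains pairs of opposite sign, it is constant almost everywhere.

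Put $\ell_\kappa(z,z')=\log|1-\kappa\tau|=\log|(1-\kappa)z+\kappa z'|-\log|z|$. Integration by parts gives
$$\int\ell_\kappa\,dM_\theta=\int\ell_\kappa\,dM-\theta\,\kappa(1-\kappa)\iint\frac{\chi\,dz\,dz'}{((1-\kappa)z+\kappa z')^2}.$$
By (5), this is at most $-3c_1\theta$ for $\kappa<1$ and at least $3c_1\theta$ for $\kappa>1$, with $c_1>0$ independent of $\theta$. Since $\int\phi\,dM=0$,
$$\int\log(1+\theta\phi)\,dM_\theta\le\theta^2\int\phi^2dM<C_1\theta^2 .$$
Fix a small $\theta<\iota c_1/C_1$.

*Conclusion.* Choose a nondegenerate compact interval $I_0$ with $\{z_0\}\times I_0\subset O$ on which every $\ell_\kappa(z_0,\cdot)$ is bounded. By the ergodic theorem, there are arbitrarily large $n$ for which the following hold together with probability at least $\pi(I_0)\pi(I_1)/2$, for an $n$-step path of the stationary $M_\theta$-chain:

- the path starts in $I_0$ and ends in $I_1$;
- the sum of $\ell_\kappa$ is below $-2c_1\theta n$ for $\kappa<1$ and above $2c_1\theta n$ for $\kappa>1$;
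- the likelihood ratio $\prod(1+\theta\phi)$ is at most $e^{C_1\theta^2n}$.

For the original stationary chain, this event has probability at least $ce^{-C_1\theta^2n}$. The law of the first step from $z_0$ dominates a multiple of $\pi$ on $I_0$. Taking $N=n+1$ and $D=c_1\theta n$ with $n$ large proves the lemma. ∎

### B.2 Proof of Lemma 5

Choose $A\ge1$ so that $\langle Ky,y\rangle\ge4$ for $\|y\|\ge A$. If $\rho$ is small, the proof of Proposition 3 applies to all local points with $\|y\|\ge A$. Every accepted step there has $\eta\|Ky\|^2\le\frac32\langle Ky,y\rangle$, and hence
$$\|(I-\eta K)y\|^2\le\|y\|^2-\tfrac12\eta\langle Ky,y\rangle .$$
With (11) and $h'\ge(1-G\eta)h$, this gives $\|y'\|\le(1-c\eta)\|y\|$. Since $\inf\bar\eta>0$, the norm contracts by a fixed factor with probability at least $c_\omega$, and it never increases.

Run the process while it is local with $\|y\|>A$. The expected time spent in each dyadic shell of $\|y\|$ is bounded. If initially $\Delta>\varepsilon$, then $\|y\|\le C/G\le C\varepsilon^{-1/2}$. So this descent has expected length at most $C\log(1/\varepsilon)$.

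It remains to rule out landing at a small $y$. At a local point with $\|y\|\ge\sqrt s$ we have $\|\psi\|\ge h$. By (6), (7), (9) and (10),
$$\bar\gamma\|\psi\|\asymp G\sqrt h\,(\|y\|+\|y\|^{-1}),\qquad\|g'\|\le CG,\qquad h'\le Ch(1+\|y\|).$$
Lemma 10 now gives, with $C$ independent of $a$,
$$\mathbb P(\text{accepted},\ x'\text{ local},\ \|y'\|<a)\le Ca\,(1+\|y\|)^{-1/2}.\tag{12}$$
Summing over the shells, the descent ends at a local point with $\|y\|<a$ with probability at most $Ca$. For small $a$, Markov's inequality proves the lemma when initially $\|y\|>A$.

If initially $\sqrt s<\|y\|<a$, then (12) shows that, with probability at least $c_\omega-Ca\ge c_\omega/2$, the next point is not local or has $\|y'\|\ge a$. We are then done, or in the previous case. ∎

### B.3 Proof of Proposition 6

**Comparison with the limit chain.** Call a sequence of $N$ multipliers *regular* for $y^*\ne0$ if the limit chain started at $y^*$ avoids $0$ and none of its trial steps equals $\eta_{\max}$. Regular sequences form an open set of full probability.

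Fix a compact set of regular sequences. For $y_0$ near $y^*$ and $s$ small, iterating Proposition 3 shows that the FW iterates satisfy
$$y_N=\prod_{t<N}(I-\eta_tK)\,y_0+\mathcal O(\sqrt s).\tag{13}$$
Moreover, as $(y_0,s)\to(y^*,0)$, the actual steps $\eta_t$ converge to those of the limit chain, uniformly on the compact set.

We use only finitely many such sets. All trajectories below therefore stay in a fixed annulus until their last step, and they have length $\mathcal O(\log(1/s))$. By (3), they remain local and have $s_t\in[s/2,2s]$.

Let $k_1<\dots<k_J$ be the distinct eigenvalues of $K$, with eigenspaces $E_j$ and orthogonal projections $P_j$. We prove the following by downward induction on $j$.

> $(H_j)$ For every compact set $\mathcal C\subset\{y:P_{\ge j}y\ne0\}$, the conclusion of the proposition holds for starting values $y\in\mathcal C$, with probability at least $c\,s^{1/2+(J-j+1)\iota}$.

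The statement $(H_{J+1})$ is vacuous, and $(H_1)$ proves the proposition after $\iota$ is replaced by $\iota/J$. Assume $(H_{j+1})$. Fix $a_0>0$ so small that $\bar\eta(y)\ge2/k_1$ for $0<\|y\|\le4a_0$. Write $y^-=\|P_{<j}y\|$ and $y^+=\|P_{>j}y\|$.

**Step 1: blocks.** Let $y^*\in E_j$ with $a_0\le\|y^*\|\le2a_0$. Apply Lemma 4 on the line $\mathbb Ry^*$, with $\Lambda=\{k_i/k_j:i\ne j\}$ and target $a_0<\|y_N\|<2a_0$. By inner regularity, its event contains a compact set of regular sequences of probability at least $e^{-\iota D}$. Call these sequences *good blocks*.

The inequalities in Lemma 4 are strict, so they persist for the products in (13) when $y_0$ is near $y^*$ and $s$ is small. Take a finite subcover of the set of all $y^*$. We obtain $\epsilon_0\in(0,1)$ such that every point of the tube
$$\mathcal T=\{a_0\le\|P_jy\|\le2a_0,\ y^-\le\epsilon_0,\ y^+\le\epsilon_0\}$$
is assigned one of finitely many sets of good blocks. A good block ends with $a_0\le\|P_jy_N\|\le2a_0$ and
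$$y_N^-\le e^{-D}y_0^-+\vartheta,\qquad y_N^+\ge e^{D}y_0^+-\vartheta,\qquad\vartheta=C\sqrt s.\tag{14}$$

**Step 2: iterating blocks.** Start in $\mathcal T$ and run blocks until one is not good, or $y^+>\epsilon_0$, or $\max\{y^-,y^+\}\le3\vartheta$. Until then, each block starts in $\mathcal T$. Since $D\ge1$, (14) implies
$$y_N^--2\vartheta\le e^{-D}(y_0^--2\vartheta),\qquad y_N^+-2\vartheta\ge e^{D}(y_0^+-2\vartheta).$$
Once the values $D$ add up to $\log(1/\vartheta)$, we have $y^-\le3\vartheta$. If we have not stopped, then $y^+>3\vartheta$, and a further total of $\log(1/\vartheta)$ forces $y^+>\epsilon_0$. Thus $\sum D\le\log(1/s)+C$ at the stopping time, and $\mathcal O(\log(1/s))$ steps have been used.

The process $\mathbf 1\{\text{all blocks so far are good}\}\exp(\iota\sum D)$ is a submartingale. By optional stopping, all blocks are good with probability at least $cs^{\iota}$.

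**Step 3: after stopping.** Suppose all blocks were good. If $y^+>\epsilon_0$, then $y$ lies in a fixed compact set to which $(H_{j+1})$ applies.

Otherwise $y=P_jy+\mathcal O(\sqrt s)$. The number $\omega^*=1/(k_j\bar\eta(y))$ lies in $[c,1/2]$. With probability at least $c\sqrt s$, the next multiplier is within $\sqrt s$ of $\omega^*$. Then $\eta=1/k_j+\mathcal O(\sqrt s)$, and (3) gives $\|y'\|\le C\sqrt{s'}$. This proves the required bound for starting values in $\mathcal T$.

**Step 4: reaching the tube.** Let $y^*\in\mathcal C$. If $P_jy^*=0$, then $(H_{j+1})$ applies to a compact neighborhood of $y^*$.

Otherwise we steer the limit chain. Every $\eta\in(0,\bar\eta(y))$ is realized by a multiplier in $(0,1)$, and $\bar\eta(y)\ge c(1+\|y\|^{-2})$.

1. Repeat a fixed small step $\eta<1/k_J$. This makes $y$ as small as we wish and keeps $P_jy\ne0$.
2. Take the steps $\eta=1/k_i$ for $i\ne j$, which are available once $y$ is small enough. They leave a small nonzero vector in $E_j$.
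3. Take $\eta=(1+3a_0/(2\|y\|))/k_j$, which is below $\bar\eta(y)$ for small $y$. The result has norm $3a_0/2$.

This sequence is regular and ends in the interior of $\mathcal T$. A small compact neighborhood of it has positive probability. By (13), FW therefore reaches $\mathcal T$ with probability at least $c$ from a neighborhood of $y^*$. A finite cover of $\mathcal C$ proves $(H_j)$. ∎

## Appendix C. Proofs of the Upper and Lower Bounds

### C.1 Proof of Theorem 7

On a non-critical instance, Lemma 1 gives $\mathbb ET_\varepsilon\le C\log(1/\varepsilon)$.

On a critical instance, divide the run into rounds of length $C\log(1/\varepsilon)$. In each round, first apply Lemma 5. If it ends in the annulus with $\Delta>\varepsilon$ and with $s$ small enough for Proposition 6, apply that proposition. Here $s\ge G\ge c\sqrt\varepsilon$. In every case, with probability at least $c\,\varepsilon^{1/4+\iota/2}$, we reach a point at which $\Delta\le\varepsilon$ or, by Lemmas 1 and 2, $R\ge c$. A further multiplier in $[1/2,1]$ reduces $\Delta$ by a fixed factor.

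These bounds hold conditionally on the past, and $C\log(1/\varepsilon)$ successful rounds suffice. Hence
$$\mathbb ET_\varepsilon\le C\varepsilon^{-1/4-\iota/2}\log^2(1/\varepsilon)\le C\varepsilon^{-1/4-\iota}.$$
The almost sure statement follows from Markov's inequality and Borel–Cantelli along $\varepsilon=2^{-j}$. ∎

### C.2 Proof of Theorem 8

Here $\lambda=0$. Put $r=\|x\|$, so that $\Delta\asymp r^2$, $\|g\|\asymp r$, $h\ge cr^2$ and $G=h+\mathcal O(r^2)$. Start at $x_0\notin\mathcal Z$ close to $p$. Since $\Delta$ is monotone, all iterates stay close to $p$ and $r'\le Cr$. At local points, $G\asymp h\asymp s\asymp r$.

**Step 1: anti-concentration.** For every $x\notin\mathcal Z$ near $p$,
$$\mathbb P(\text{accepted},\ \|g'_\parallel\|\le\varrho)\le C\varrho\,r^{-3/2}.\tag{15}$$
Suppose first that $x$ is local. By (9), $\bar\gamma\|\psi\|$ has order $\|\psi\|$ when $\|\psi\|\le r$, and order $r(\|\psi\|+r/\|\psi\|)$ otherwise. Both are at least $cr^{3/2}$, so Lemma 10 applies.

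If $x$ is not local, then $g/\|g\|$ is bounded away from $e_d$, the only normal at $p$. Hence $\Gamma\ge\langle g,v\rangle\ge cr$, which gives $\|w\|\asymp1$ and $\bar\gamma\asymp r$. Since $w_d\le h$, we have $Gw_d\le Cr^2$, and so $\|w_\parallel\|\ge c$. On the accepted segment, $dg'_\parallel/d\gamma=-w_\parallel+\mathcal O(r)$. The argument of Lemma 10 now gives the bound $C\varrho/r$.

**Step 2: avoiding the cusp.** If $x'\in\mathcal Z$, then $\|g'_\parallel\|\le Cr^{5/2}$. By (15), a step enters $\mathcal Z$ with probability at most $Cr$. Group the iterates by dyadic values of $\Delta$ and use Theorem 7 with exponent $3/10$:
$$\mathbb P(\text{the run ever enters }\mathcal Z)\le C\,\mathbb E\sum_t\Delta_t^{1/2}\le C\sum_{j\ge0}(2^{-j}\Delta_0)^{1/2-3/10}\le C\Delta_0^{1/5}.\tag{16}$$

**Step 3: growth of $h^{-1/2}$.** Let $V=\bar\gamma h^{-1/2}$. Conditionally on acceptance, $\gamma$ lies in $[0,\min\{1,C\bar\gamma\}]$ and has density at most $C/\bar\gamma$. We always have $h'\ge(1-\gamma)h$, and $(1-\gamma)^{-1/2}-1\le\gamma(1-\gamma)^{-1/2}$. Therefore
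$$\mathbb E[(h')^{-1/2}\mid\text{accepted}]\le h^{-1/2}+CV.\tag{17}$$

At non-local points, $V\le Cr/\sqrt h\le C$. At local points, (9) gives
$$V\le C+Cr^{-1/2}\min\{1,r^4/\|g_\parallel\|^2\}.$$
Apply this at $x'$ with $\varrho=\|g'_\parallel\|$. Using $\min\{1,u\}\le\min\{u^{1/8},u\}$ and $r'\le Cr$, we obtain $V'\le C+C\min\{\varrho^{-1/4},r^{7/2}\varrho^{-2}\}$. This bound decreases in $\varrho$. For $x\notin\mathcal Z$, (15) thus yields
$$\mathbb E[V'\mid\text{accepted}]\le C+Cr^{-3/2}\int_0^\infty\min\{\varrho^{-1/4},r^{7/2}\varrho^{-2}\}\,d\varrho\le C.\tag{18}$$

Let $\hat h_t$ be the value of $h$ after $t$ accepted steps, for the run stopped on entering $\mathcal Z$. By (17) and (18), $\mathbb E\hat h_t^{-1/2}\le C(h_0^{-1/2}+t)$. If the run avoids $\mathcal Z$ and $T_\varepsilon\le t$, monotonicity of $\Delta$ gives $\hat h_t\le C\sqrt\varepsilon$. Hence
$$\mathbb P(T_\varepsilon\le t,\ \text{the run avoids }\mathcal Z)\le C\varepsilon^{1/4}(h_0^{-1/2}+t).\tag{19}$$

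**Step 4: conclusion.** Part 1 follows from (16) and (19), applied to the interior points near $p$ with $h<\|\xi\|<2h$.

Next use (19) with $\varepsilon=t^{-4-\iota}$ along $t=2^j$. Borel–Cantelli and Theorem 7 show that $\log\Delta_t/\log t\to-4$ almost surely on the event that the run avoids $\mathcal Z$. This limit therefore has probability at least $1-C\Delta_0^{1/5}$. After enlarging $C$, the bound holds for all $x_0\notin\mathcal Z$.

Finally, take any starting point. Since $\Delta_t\to0$, the Markov property and Lévy's zero–one law give the limit $-4$ almost surely on the event that $x_t\notin\mathcal Z$ infinitely often. On the complementary event, the run reaches $p$ or eventually always has $\|y_t\|\le\sqrt{s_t}$. Lemma 2 and the law of large numbers then give geometric decay. ∎

### C.3 Proof of Theorem 9

For this instance, $K=\operatorname{diag}(\delta^2,1)$ and $B=\operatorname{diag}(1/\beta,1)$. In the coordinates $u=\delta y_1/\sqrt\beta$ and $z=y_2$, the limit chain with $\omega=1$ is the map
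$$\Phi(u,z)=\big((1-\delta^2\bar\eta)u,\ (1-\bar\eta)z\big),\qquad\bar\eta=\frac{1+\beta u^2+z^2}{2(\delta^2u^2+z^2)}.$$
We construct a periodic orbit of $\Phi$ whose return derivative is nilpotent.

**Step 1: passages near $z=0$.** Put $\delta=a2^{-n}$, where $a>0$ is a parameter and $n\to\infty$. For $u,\zeta>0$, define
$$\tau=\frac{1+\beta u^2}{2(u^2+\zeta^2)},\qquad U=(1-\tau)u,\qquad\Theta=\frac{\sqrt{1+\beta U^2}}{\tau\zeta}.$$
Suppose that at some $(u,\zeta,a,\beta)$, the number $2^ja\Theta$ is an odd multiple of $\pi/2$, where $j\ge0$ is an integer. We claim that near this point, with all derivatives,
$$\Phi^{n+j+1}(u,\delta\zeta)\longrightarrow(U,W),\qquad W=-\sqrt{1+\beta U^2}\,\cot(2^ja\Theta).\tag{20}$$

Work on a small complex neighborhood, and write $z=-\sqrt{1+\beta u^2}\cot\varphi$ along the orbit. After the first step, the first coordinate is $U+o(1)$ and $\varphi=\delta(\Theta+o(1))$. In these coordinates,
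$$\bar\eta=\frac{1+\tan^2\varphi}{2\big(1+\delta^2u^2\tan^2\varphi/(1+\beta u^2)\big)}.$$
For $\delta=0$, the map fixes $u$ and doubles $\varphi$. For small $\delta$ and $|\varphi|\le1/4$, it gives $u'=u(1+\mathcal O(\delta^2))$ and $\varphi'=2\varphi(1+\mathcal O(\delta^2))$.

Fix a large integer $l$. Since $n\delta^2\to0$, after $n-l$ further steps $(u,\varphi)$ converges uniformly to $(U,2^{-l}a\Theta)$. The remaining $l+j$ steps start at limiting angles that are not multiples of $\pi/2$, so they converge to angle doubling. This proves uniform convergence in (20). Cauchy's estimates give convergence of the derivatives.

**Step 2: a limiting cycle.** We seek two points $(u_i,\zeta_i)$, with subscripts denoting evaluation there, such that
$$U_1=u_2,\qquad U_2=-u_1,\qquad\det\frac{\partial(U,\Theta)}{\partial(u,\zeta)}\Big|_1=0,\qquad\partial_\zeta\Theta\big|_2=0.\tag{21}$$
Use the coordinates $q=u^2$ and $\tau$. Then
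$$2\tau\zeta^2=1+\beta q-2\tau q,\qquad\Theta^2=\frac{2(1+\beta q(1-\tau)^2)}{\tau(1+\beta q-2\tau q)}.$$
The first two equations of (21) are solved by $\tau_1=1-m$, $q_2=m^2q_1$ and $\tau_2=1+1/m$, with $0<m<1$. The determinant in (21) is a nonzero multiple of
$$\det\frac{\partial(U^2,2\tau^2\zeta^2)}{\partial(q,\tau)}=(1-\tau)\big[1-\tau+\beta q(1+\tau)-4\tau q\big].$$
The last two equations of (21) thus become
$$q_1=\frac m{4-4m-\beta(2-m)},\qquad1+\beta q_2-4\tau_2q_2=\frac{2\beta\tau_2q_2(1+\beta q_2-2\tau_2q_2)}{m(1+\beta q_1)}.\tag{22}$$

At $\beta=0$ they reduce to $m^3+m^2+m=1$, which has the simple root $m\approx0.54369$. There $4\tau_1q_1=m$ and $4\tau_2q_2=1$. Hence $\zeta_1^2,\zeta_2^2>0$ and $\partial_\zeta\Theta|_1\ne0$. Each equation was solved for one variable with nonzero derivative. So (21) has a smooth branch of nondegenerate solutions for small $\beta$.

The ratio $\Theta_2/\Theta_1$ varies along this branch. Let dots denote derivatives at $\beta=0$, and put $\ell=\dot q_2/q_2$. Differentiating (22) gives
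$$\ell=\Big(\frac3m+\frac1{1-m}\Big)\dot m+\frac{2-m}{4-4m},\qquad\ell=\frac{\dot m}{m(1+m)}+q_2-\frac1{4m}.$$
With $q_1\approx0.2979$ and $q_2\approx0.0881$, we get $\dot m\approx-0.1795$ and $\ell\approx-0.5856$. Then, at $\beta=0$,
$$\frac{d\log\Theta_1^2}{d\beta}=q_2+\frac{m\ell-2q_1}{2-m}\in(-0.55,-0.53),$$
$$\frac{d\log\Theta_2^2}{d\beta}=q_1-2q_2+\ell\in(-0.47,-0.45).$$

We can therefore choose a small $\beta>0$ at which $\Theta_2/\Theta_1$ is rational and has nonzero derivative. By rationality, there are $a>0$, integers $j_i\ge0$ and odd integers $o_i$ with
$$2^{j_i}a\Theta_i=o_i\pi/2,\qquad i=1,2.\tag{23}$$
This gives a nondegenerate solution of the six equations (21) and (23) in the unknowns $(u_1,\zeta_1,u_2,\zeta_2,a,\beta)$.

**Step 3: an exact cycle.** Let $Q_i(u,\zeta)=\Phi^{n+j_i+1}(u,\delta\zeta)$, and let $D_i$ be its Jacobian matrix at $(u_i,\zeta_i)$. Consider the six equations
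$$Q_1(u_1,\zeta_1)=(u_2,\delta\zeta_2),\qquad Q_2(u_2,\zeta_2)=(-u_1,\delta\zeta_1),$$
$$\det D_1=0,\qquad\operatorname{tr}\big[\operatorname{diag}(-\delta,1)\,D_2\operatorname{diag}(\delta,1)\,D_1\big]=0.$$
By (20), as $n\to\infty$ they converge in $C^1$ to
$$U_1=u_2,\quad U_2=-u_1,\quad W_1=W_2=0,\quad\det\frac{\partial(U,W)}{\partial(u,\zeta)}\Big|_1=0,\quad\partial_\zeta W|_1\,\partial_\zeta W|_2=0.$$

This limiting system is nondegenerate at our solution. Indeed, $W_i$ is a nonvanishing multiple of $2^{j_i}a\Theta_i-o_i\pi/2$, and the determinant is a nonvanishing multiple of the one in (21). Also $\partial_\zeta W$ is a nonvanishing multiple of $\partial_\zeta\Theta$ plus a multiple of $W$, and $\partial_\zeta W|_1\ne0$. By the inverse function theorem, the exact equations have a nearby solution for all large $n$. Fix one with $\delta<1$.

Let $\mathsf F(u,z)=(-u,z)$ and $N=2n+j_1+j_2+2$. The map $\mathsf F\Phi^N$ fixes $(u_1,\delta\zeta_1)$. In the coordinates $(u,\zeta)$, its derivative is $\delta^{-2}$ times the matrix inside the trace above. It has zero trace and zero determinant, so it is nilpotent. Since $\mathsf F$ commutes with $\Phi$, we have $\Phi^{2N}=(\mathsf F\Phi^N)^2$. Thus $\Phi$ has an exponentially attracting periodic orbit that avoids $0$.

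**Step 4: return to FW.** Since $\Phi^{2N}$ is a contraction near the periodic point, there are a neighborhood $\mathcal U$ of that point, a compact annulus and $\varsigma'>0$ with the following property. Every sequence that starts in $\mathcal U$ and follows $\Phi$ with error at most $\varsigma'$ per step stays in the annulus.

Take $x_0$ with $y_0\in\mathcal U$ and with $h_0$ in an interval $(h_*,2h_*)$, where $h_*$ is small. These points have $\|\xi\|=\mathcal O(h^{3/2})$ and form a nonempty open subset of $\mathcal X$. By Proposition 3, an FW step from the annulus follows $\Phi$ with error $\mathcal O(\varsigma+\sqrt{s_t})$. Monotonicity gives $s_t\le C\sqrt{\Delta_0}$. For small $\varsigma$ and $h_*$, induction shows that all iterates are local and that $y_t$ stays in the annulus.

Since $s_t=2h_t$ on this instance, (3) gives $1/h_{t+1}\le1/h_t+C$. Therefore $\Delta_t\ge h_t^2/2\ge c/(t+1)^2$. ∎
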